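# The Price of State Uncertainty in Selecting Multiple Web Adverts - Minimax Regret for the Probabilistic and Threshold Click Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher shows $m$ of $k$ adverts to each of $T$ users, knowing only a probability distribution (the context) over each user's latent state. We study minimax regret against the best set of adverts for the two click models of Edwards & Leslie (2020), and find that the models behave very differently. Rates are given up to logarithmic factors. Under the probabilistic click model the regret is $\sqrt{kT}$, as for a single advert, if and only if the contexts span the state space. Under the threshold click model with two slots, at least eight states and interior contexts, the long-run regret is $k\sqrt T$ for finitely many contexts and $k^{3/4}\sqrt T$ for contexts with a bounded density. If users also make stray clicks, at any fixed positive rate, we obtain matching bounds for any number of slots and horizons up to $k^{9/2}$, in terms of the context distribution. The rate is $k^{3/7}T^{4/7}$ for a density supported away from the boundary, and Dirichlet contexts give a continuum of other exponents. The main step is an exchange argument showing that ties between adverts in a good set are either rare or can be resolved almost for free.

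Keywords: multi-armed bandits, contextual bandits, minimax regret, latent state, diverse recommendation

## 1 Introduction

We determine the cost of learning which adverts to show together when each user's interests are uncertain. The setting is that of Edwards & Leslie (2020). Each user has one of $n$ hidden *states*, and the publisher sees a probability vector over these states. Each advert, or *arm*, has an unknown weight for each state. The publisher displays $m$ arms and observes which one, if any, is clicked. The weights combine through either the probabilistic click model (PCM) or the threshold click model (TCM).

That paper leaves two matters open. One is a finite time regret bound, which its authors judged impractical. The other is the role of the contexts. They observed that the weights cannot be identified unless the contexts vary, and that it helps if each state is sometimes very likely. They did not determine how either feature affects regret.

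To see the difficulty, consider a search for "camera" by someone who may be a beginner or a professional. Suppose an advert is worth showing only when these states are about equally likely. Its clicks then reveal the average of its two weights but little about their difference. With one slot this is harmless. With two slots it matters, because adverts that lean in opposite directions do better together. The publisher must either search through pairs, or lose clicks by showing adverts to users they do not suit.

Table 1 gives the cost of the best compromise.

| Contexts | PCM | TCM |
|---|---|---|
| Finitely many, interior, spanning | $\sqrt{kT}$ | $\min\{k^{1/3}T^{2/3},\ k\sqrt T\}$ |
| Bounded density, away from the boundary | $\sqrt{kT}$ | $\min\{k^{3/7}T^{4/7},\ k^{3/4}\sqrt T\}$ |
| Dirichlet$(\alpha,\dots,\alpha)$ | $\sqrt{kT}$ | $\min\{k^{\eta}T^{1-\eta},\ k^{3/4}\sqrt T\}$ |

Table 1: Minimax regret up to logarithmic factors, where $\eta=3(\beta+1)/(7\beta+6)$ and $\beta=(n-m+1)\alpha$. The PCM column holds for all $m$ and $T\ge k$. The TCM column assumes $n\ge m+6$ and a positive rate of stray clicks. It holds for all $T\ge k$ when $m=2$, and for all $m$ whenever the first term is the smaller. For $m=2$ the long-run rates in the first two rows need no stray clicks.

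Our contributions are the following.

- For PCM we characterise the context distributions under which the hidden state does not change the order of the regret.
- For TCM we prove a structural property of near-optimal sets that holds for all weights. It yields a policy that improves polynomially on both estimating the weights first and treating each set as a separate arm.
- We prove matching lower bounds for each context distribution separately, rather than for a worst-case distribution.

Section 2 reviews earlier work and Section 3 states the problem and the theorems. Section 4 develops the estimators, which Section 5 combines into a policy. Section 6 describes the hard instances and Section 7 discusses what remains open. Proofs are in the appendices.

## 2 Related Work

Three features of our problem matter here: (i) the benchmark is the exact best set for each context; (ii) the arms interact through a state that is never observed; and (iii) no gap or margin condition is placed on the weights.

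Work on diverse sets usually gives up (i). Radlinski et al. (2008) compete with a fraction $1-1/e$ of the optimum. So do Foster & Rakhlin (2021), who allow contexts, and Pasteris et al. (2024), whose rewards have the same form as TCM. Tajdini et al. (2024) give nearly matching bounds against a greedy benchmark, without contexts. Our upper bounds also hold against the greedy oracle of Edwards & Leslie (2020), since it earns no more than the optimum.

With one state PCM is the *cascading bandit* (Kveton et al. 2015, Vial et al. 2022). With one slot the problem is a *linear contextual bandit* (Auer 2002, Chu et al. 2011); see Li & Stoltz (2026) for recent work in which beliefs about a latent state serve as features. Neither case has feature (ii). For the full problem, the bounds that we know to follow from standard methods are $\sqrt{k^mT}$, from treating each set as an arm, and $k^{1/3}T^{2/3}$, from estimating the weights first when the contexts span.

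Latent mixtures with fixed mixing weights are studied by Chen & Moitra (2019) and Kwon et al. (2023). Their lower bounds hide an interaction that is invisible in low order moments. Our lower bound for PCM with non-spanning contexts is the simplest instance of their idea. Our TCM construction must also hide the interaction from a learner who can identify every weight.

Bastani et al. (2021) show that varied contexts can supply exploration for free. The contrast between the rates $T^{1/2}$ and $T^{2/3}$ is familiar from *partial monitoring* (Bartók et al. 2014). Lattimore (2022) constructs partial monitoring games with intermediate exponents, including $4/7$.

We use several existing techniques. These are elimination by accuracy levels (Auer 2002), optimal design over a context distribution (Kiefer & Wolfowitz 1960, Ruan et al. 2021), and robust averaging of importance weighted estimates (Camilleri et al. 2021). For PCM we also use linearisation at a pilot estimate (as in Jun et al. 2019) and a residual correction in the style of Robins et al. (1994).

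## 3 Problem Formulation

### 3.1 Click Models

At each time $t$ we observe a context $q_t$ in the probability simplex on $\{1,\dots,n\}$. Contexts are drawn independently from a known distribution $\mathcal D$, with $\mathbb E q_x>0$ for every state $x$. We display an ordered set $A_t$ of $m\ge2$ of the $k$ arms. The unknown weights are $w_{a,x}\in(0,1)$.

**Definition 3.1** (Click models)**.** *The click through rate (CTR) of a set $A$ is $f_w(q,A)=\sum_x q_xr_x(A)$, where*

$$r_x(A)=1-\prod_{a\in A}(1-w_{a,x})\quad\text{for PCM},\qquad r_x(A)=\max_{a\in A}w_{a,x}\quad\text{for TCM}.$$

The user considers the arms in order and we observe which one, if any, is clicked. The law of this feedback is determined by

$$\Pr(\text{no click on }a_1,\dots,a_i\mid q)=(1-\nu)^i\big[1-f_w(q,\{a_1,\dots,a_i\})\big].\tag{1}$$

The original models have $\nu=0$. A known $\nu\in(0,1)$ means that each arm considered is also clicked by accident with probability $\nu$. These *stray clicks* do not change the ranking of the sets. They are needed only in Theorem 3.5(a).

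The *minimax regret* is

$$R(k,T)=\inf_{\text{policies}}\ \sup_w\ \mathbb E\sum_{t=1}^T\Big[\max_{|A|=m}f_w(q_t,A)-f_w(q_t,A_t)\Big].$$

A set is *$\epsilon$-optimal at $q$* if its CTR is within $\epsilon$ of the maximum. Constants $c,C,k_0>0$ depend only on $n,m,\nu$ and $\mathcal D$, and $\tilde O$ also hides a factor $(\log T)^C$. Throughout, $T\ge k\ge k_0$.

### 3.2 Context Distributions

Let $q_{(m)}$ be the $m$th largest entry of $q$ and $q_{\min}$ the smallest. Under TCM, giving up one slot costs at most $nq_{(m)}$, because the remaining slots can serve the $m-1$ likeliest states. The cost of experimenting on a fraction $p$ of users is therefore governed by

$$\Lambda(p)=\min\big\{\mathbb E[\chi(q)\,q_{(m)}]:\ 0\le\chi\le1,\ \mathbb E\chi(q)=p\big\}.$$

This is the integral over $[0,p]$ of the quantile function of $q_{(m)}$. It is continuous, nondecreasing and at most $p$. Define

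$$\Psi_\gamma(k,T)=\min_{0<p\le1}\big\{p^{-\gamma}\sqrt{kT}+T\Lambda(p)\big\}.$$

**Definition 3.2.** *The distribution $\mathcal D$ is*

- *spanning if $\mathbb E[qq^\top]$ is nonsingular;*
- *regular if for each $p\in(0,1]$ there is a $\chi$ with values in $[0,1]$ such that $\mathbb E\chi\le p$, $\mathbb E[\chi q_{(m)}]\le C\Lambda(p)$ and $\mathbb E[\chi qq^\top]\succeq cpI$;*
- *diffuse if $(\log(q_x/q_n))_{x<n}$ has a bounded density and $\mathbb E\,q_{\min}^{-c}<\infty$ for some $c>0$.*

Regularity says that the users on whom experiments are cheap also span. It holds for every spanning distribution that is exchangeable, or has $q_{(m)}$ bounded away from zero, or reveals each state with positive probability (Appendix A.1). Every Dirichlet distribution is diffuse.

### 3.3 Minimax Regret

**Theorem 3.3** (PCM)**.** *Let $\nu\ge0$. If $\mathcal D$ is spanning then*

$$c\sqrt{kT}\le R(k,T)\le\tilde O(\sqrt{kT}).$$

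*Otherwise $R(k,T)\ge c\min\{T,k\sqrt T\}$.*

**Theorem 3.4** (TCM, upper bounds)**.** *Let $\nu\ge0$.*

*(a) For every $\mathcal D$, $R=\tilde O(\sqrt{k^mT})$. If $\mathcal D$ is regular then $R=\tilde O(\Psi_{1/2})$.*

*(b) If $\mathcal D$ is diffuse then $R=\tilde O(k^{(m+1)/4}\sqrt T)$. If it is also regular then $R=\tilde O(\Psi_{1/6})$.*

**Theorem 3.5** (TCM, lower bounds)**.** *Let $n\ge m+6$ and let $\mathcal D$ give positive probability to the interior of the simplex. Put $(\gamma,\kappa)=(1/2,1)$ if $\mathcal D$ has an interior atom and $(\gamma,\kappa)=(1/6,3/4)$ otherwise.*

*(a) If $\nu>0$ then $R\ge c\min\{\Psi_\gamma,\ k^\kappa\sqrt T\}$.*

*(b) If $\nu=0$, $m=2$ and $\mathbb E\,q_{\min}^{-1}<\infty$, then $R\ge ck^\kappa\sqrt T$ for all $T$ beyond some $T_0(k)$.*

*Proof.* The upper bounds are proved in Appendix B and the lower bounds in Appendix C. □

Since $\Lambda(p)\le p$, we have $\Psi_{1/6}\le2k^{3/7}T^{4/7}$ and $\Psi_{1/2}\le2k^{1/3}T^{2/3}$. So for regular $\mathcal D$ and $\nu>0$ the TCM bounds match for every $m$ when $T\le k^{9/2}$ (diffuse contexts) or $T\le k^4$ (an interior atom). For $m=2$ they match at every horizon.

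For symmetric Dirichlet contexts, the sum of any $n-m+1$ given entries of $q$ has a $Beta(\beta,(m-1)\alpha)$ distribution. Hence $\Pr(q_{(m)}\le z)$ has order $z^\beta$ and $\Lambda(p)$ has order $p^{1+1/\beta}$. Minimising over $p$ gives the last row of Table 1. The larger experiment of Edwards & Leslie (2020) has $n=10$, $m=3$ and $\alpha=1/10$, for which $\Psi_{1/6}$ has order $k^{27/58}T^{31/58}$.

## 4 Inference

This section estimates the CTRs of the sets that are still candidates for being best. It does so while displaying only good sets, apart from a limited number of *probes*.

Each context $q$ carries a *record*. This consists of a level $s$, with accuracy $\epsilon(q)=2^{-s}$, and a family of *active* sets. The record is *valid* if some active set is optimal at $q$ and all are $4\epsilon(q)$-optimal. For TCM the record also lists *contenders* $\mathcal C(q,A,x)\subseteq A$ for each active $A$ and state $x$. Validity then also requires that the contenders include an arm attaining $r_x(A)$, and that

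$$q_x\big(r_x(A)-w_{a,x}\big)\le4\epsilon(q)\quad\text{for all }a\in\mathcal C(q,A,x).\tag{2}$$

In this section the records are fixed and valid, and $L\le2T$. Unless we say otherwise, each user is shown an active set. "With high probability" means with probability at least $1-T^{-C}$, where $C$ can be made as large as we wish.

### 4.1 Feedback and Linear Estimation

Suppose $A$ is displayed with arm $a$ first. By (1), the bounded variables

$$Y=1-\frac{\mathbb 1\{\text{no click}\}}{(1-\nu)^m},\qquad Y^1=1-\frac{\mathbb 1\{a\text{ is not clicked}\}}{1-\nu}$$

have means $f_w(q,A)$ and $q\cdot w_a$.

Let $Q$ be a set of contexts. Give each $q\in Q$ a finite list of bounded vectors $\phi\in\mathbb R^d$, indexed measurably by labels from a fixed finite set. A *design* is a randomised rule for choosing a label given $q$. Its matrix is $M=\lambda I+\mathbb E[\mathbb 1_Q\phi\phi^\top]$, where $\lambda=1/(dT)$.

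**Lemma 4.1.** *There is a design with $\mathbb E[\mathbb 1_Q\max_\phi\phi^\top M^{-1}\phi]\le2d$, the maximum being over the list of $q$.*

**Lemma 4.2.** *Let $M$ be the matrix of this design and let $\theta\in[0,1]^d$. Suppose that the listed vectors lie in $T^{O(1)}$ coordinate subspaces of dimension at most $nm$. Suppose also that each time step yields an independent copy of a vector $G$ with*

$$\mathbb EG=(M-\lambda I)\theta,\qquad\mathbb E[GG^\top]\preceq\sigma^2M,\qquad\sigma\ge1.$$

*Then $\tilde O(L)$ steps give estimates of all the $\phi\cdot\theta$, and a known function $W$, such that*

$$\mathbb E[\mathbb 1_QW]=\tilde O\Big(\sigma\sqrt{\mathcal D(Q)\,d/L}\Big).$$

*With high probability the errors at $q$ are at most $W(q)$, simultaneously for all $q\in Q$.*

*Proof.* See Appendix A.2 for both lemmas. □

The *set-by-set method* takes $\theta=(r_x(A))_{A,x}$, lets $\phi(q,A)$ equal $q$ in block $A$ and zero elsewhere, and uses $G=\mathbb 1_Q\phi Y$. It has $d\le nk^m$ and $\sigma\le C$. The next two methods have $d=nk$.

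### 4.2 Removing the Bias under PCM

To probe an arm we display it first. If $\mathcal D$ is spanning then $\mathbb E[qq^\top]^{-1}q_tY^1$ is a bounded unbiased estimate of its weight vector. So $\tilde O(\sqrt{kT})$ probes give, with high probability, a pilot estimate $\hat w$ with

$$\|\hat w-w\|_\infty\le\delta:=(k/T)^{1/4}.\tag{3}$$

Linearising at $\hat w$ leaves an error of order $\delta^2$. This looks small enough, but linear regression can amplify a model error by the square root of the dimension (Lattimore et al. 2020), which here is of order $\sqrt k$. We avoid this by using the fact that the PCM reward is affine in each arm's weights. Substituting independent unbiased weight estimates therefore gives an exactly unbiased CTR.

**Proposition 4.3.** *Under PCM, let $\mathcal D$ be spanning and let (3) hold. Then $\tilde O(L)$ steps and $\tilde O(\sqrt{kT})$ probes give estimates of the CTRs of all active sets at all $q\in Q$. With high probability their errors are at most a known $W(q)$, where $\mathbb E[\mathbb 1_QW]=\tilde O(\sqrt{k/L})$.*

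*Proof.* See Appendix A.3. □

### 4.3 Resolving Ties under TCM

The TCM reward is linear in $w$ once we know which arm wins each state. Call $(q,A,x)$ a *tie* if $A$ is active at $q$ and has at least two contenders in state $x$.

Write $q/(1-q_x)=(\omega,y)$, where $\omega$ is the odds of state $x$ and $y$ is the conditional distribution on the other states. Let $a$ be the contender in state $x$ with the smallest index. The *type* of the tie consists of

- the state $x$,
- the set $P=\{z\ne x:a\in\mathcal C(q,A,z)\}$, and
- the integer $\lfloor\log\omega/\log(3/2)\rfloor$.

The type does not record which arms are involved, so the number of types does not grow with $k$. The next lemma is the main step of the paper.

**Lemma 4.4.** *Let $(q,A,x)$ and $(q',A',x)$ be ties of the same type. Suppose $q$ and $q'$ have the same accuracy $\epsilon$ and the same $y$. Then $A$ is $(12n+36)\epsilon$-optimal at $q'$.*

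*Proof.* See Appendix A.4. □

The idea is that $A'$ covers state $x$ twice. If it covered that state much better than $A$ does, exchanging one arm would improve both sets in state $x$ at no net cost elsewhere.

Now let $\mathcal D$ be diffuse. Choose $C_0$ so that $\Pr(q_{\min}<T^{-C_0})\le1/T$, and set those contexts aside. Fix a measurable collection of the remaining contexts, all of one level. They have $O(\log T)$ types. Let $Q_\tau$ contain those with a tie of type $\tau$, and divide $Q_\tau$ into *cells* according to $y$.

By Lemma 4.4 a tied set may be displayed throughout its cell. Its performance in state $x$ can then be found by regression on $\omega$. Define the *spread* of a cell as the conditional standard deviation of $\log\omega$ on it. Let $\ell(q)$ be the smallest spread among cells containing $q$, with $\ell(q)=1$ if $q$ has no tie.

**Proposition 4.5.** *Let $0<\ell\le1$.*

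*(a) The contexts with $\ell(q)\le\ell$ have probability $\tilde O(\ell)$.*

*(b) Let $Q=\{q:\ell<\ell(q)\le2\ell\}$. In $\tilde O(L)$ steps, displaying only $C\epsilon(q_t)$-optimal sets, we can estimate at every $q\in Q$ the CTR of each active set and the value $q_xw_{a,x}$ of each contender in each tie. With high probability the errors are at most a known $W(q)$, where $\mathbb E[\mathbb 1_QW]=\tilde O(\sqrt{k/(\ell L)})$.*

*Proof.* See Appendix A.5. □

## 5 Exploring the Weights

Algorithm 1 turns any of these estimators into a policy. Different contexts move through the levels at different speeds.

**Algorithm 1** Elimination by Levels

```
Input: the horizon T; the distribution D; an estimator from Section 4.
  Give every context level 0, with all sets active and all their
  arms contenders.
  for L = 1, 2, 4, ... until T users have been served do
    Optionally run the pilot step described below.
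    for s = 0, 1, ..., ceil(log2 T) - 1 do
      Run the estimator on the contexts of level s, for at least L steps.
      for each such context q with W(q) <= 2^(-s-1) do
        Discard active sets whose estimated CTR is more than 2^(-s)
        below the largest.
        Within each tie, do likewise for the estimated contender values.
        Raise the level of q to s + 1.
      end for
    end for
  end for
```

**Lemma 5.1.** *Suppose that, with high probability, each call of the estimator has errors at most $W$ and displays only $C\epsilon(q_t)$-optimal sets apart from probes. Suppose also that the contexts it leaves at level $s$ have probability at most $2^sB/\sqrt L$. Then the regret outside probes is $\tilde O(1+B\sqrt T)$.*

*Proof.* See Appendix B. □

The *pilot step* is used for TCM when $\mathcal D$ is regular. Fix $p$ and take $\chi$ from Definition 3.2. For $\tilde O(L)$ steps, probe a uniformly chosen arm with probability $\chi(q_t)$. In a probe, fill the other slots with the arms that the previous pilot rated best for the $m-1$ likeliest states, padding arbitrarily where necessary. With high probability this estimates all weights to within

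$$\delta_L=\tilde O\big(\sqrt{k/(pL)}\big).\tag{4}$$

Let $s$ be the highest available level with $2^{-s}\ge\delta_L$. Every record below level $s$ is rebuilt at level $s$, by keeping the sets and contenders whose estimates are within $2\cdot2^{-s}$ of the best.

The exponent $1/6$ comes from balancing the two parts of Proposition 4.5. Contexts with spread below $\ell$ rely on the pilot and cost about $\ell\sqrt{kT/p}$. The others cost about $\sqrt{kT/\ell}$. These agree at $\ell=p^{1/3}$.

## 6 Hard Instances

For Theorem 3.5 we hide one good pair among two families of $K$ arms. The families are optimal only in a thin slab of contexts, and other arms make them costly everywhere else.

Fix an interior point $q^0$ of the support of $\mathcal D$, taking an atom if there is one. Put $\tilde q_x=q_x/q^0_x$ and $h=10n$. We specify *scores* $v_{a,x}\in[0,h+2]$ and set

$$w_{a,x}=\frac14+\frac{\rho\,v_{a,x}}{q_x^0},\qquad\rho=\frac{q^0_{\min}}{2(h+2)}.$$

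All weights then lie in $[1/4,3/4]$, and $f_w(q,A)=1/4+\rho\sum_x\tilde q_x\max_{a\in A}v_{a,x}$.

Let $K=\lfloor(k-n-9)/2\rfloor$. The parameters are $\ell\in[K^{-1/2},1]$, $\Delta\in(0,1/10]$ and $\xi\in[1/2,2]$. Write $u=(1,-\xi,0,\dots,0)$. Each arm in Table 2 scores highly on a *triple* of the states $3,\dots,8$.

| Arms | States 1, 2 | Triple | On the triple | Rest of 3–8 |
|---|---|---|---|---|
| $a_i$, $i\le K$ | both $3+\ell$ | 345 | $h$ | $i/K,\ 1-i/K,\ 0$ |
| $b_j$, $j\le K$ | both $3+\ell-\Delta$ | 678 | $h$ | $j/K,\ 1-j/K,\ 0$ |
| $d^+,d^-$ | $3\pm1,\ 3\mp\xi$ | 456 | $h$ | 0 |
| $d^0$ | both 0 | 378 | $h$ | 0 |
| six *rivals* | both 6 | 457, 358, 346, 478, 568, 367 | $h+1$ | 2 |

Table 2: Scores in the null instance. These arms score zero in all other states.

There are also $m-2$ *fillers*. Each scores $h$ in its own state among $9,\dots,m+6$ and zero elsewhere, and is called the *specialist* for that state. The specialist for any other state $x$ is a copy of a rival with its score at $x$ raised by one. If $3\le x\le8$ we copy a rival whose triple contains $x$. Thus each specialist exceeds every other arm by at least one in its own state. Any remaining arm is a copy of $d^0$.

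Call 345 and 678 the *rows*. The triples have three properties:

- (P1) the only complementary pairs are the two rows, and 456 with 378;
- (P2) every triple that is not a row meets both rows;
- (P3) any two states of a row lie in the triple of some rival.

A set is *standard* if it consists of the fillers, one $a_i$ and one $b_j$. Any other set containing some $a_i$ or $b_j$ is *wasteful*.

**Lemma 6.1.** *In the null instance a wasteful set has regret at least $cq_{(m)}$ at every context $q$.*

*Proof.* See Appendix C.2. □

*Alternative* $(i,j)$ adds $-\Delta u$ to the scores of $a_i$ and $\Delta u$ to those of $b_j$. In a standard set either change alone is nearly invisible when $\tilde q\cdot u$ is small. Together they raise the score in state 2 by $\xi\Delta$ and leave the score in state 1 unchanged. The gain is linear in $\Delta$. Under PCM such a gain would be quadratic, which is why the models separate.

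## 7 Discussion

The two click models were introduced as alternative ways of producing diverse sets (Edwards & Leslie 2018), but they pose different learning problems. Under PCM the rank condition noted by Edwards & Leslie (2020) is exactly what is needed for the single-advert rate. Under TCM it is not enough. The regret also depends on whether contexts repeat and on how often a user's state is almost known, with $\Lambda$ measuring the latter effect.

The results have limits. Algorithm 1 uses $\mathcal D$ and enumerates sets, and its constants and logarithmic factors grow exponentially with $n$. It establishes what is statistically possible and is not proposed for implementation. We prove no upper bound for Thompson sampling with approximate updating.

For TCM three cases remain open. For diffuse contexts, $\nu>0$ and $m\ge3$, the long-run exponent of $k$ is only known to lie between $3/4$ and $(m+1)/4$. Our lower bounds do not cover $n<m+6$. Finally, when $\nu=0$ they cover only two slots and long horizons. In that case the position of a click can compare similar arms with very little noise, so faster rates may be possible elsewhere.

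## A Derivations for Sections 3 and 4

### A.1 Conditions for Regularity

If each state is revealed with positive probability, take $\chi=p$ at the vertices of the simplex and zero elsewhere. If $\mathcal D$ is spanning and $q_{(m)}\ge c$, take $\chi\equiv p$.

Suppose $\mathcal D$ is spanning and exchangeable. Let $z$ be the $(p/2)$-quantile of $q_{(m)}$. If $z\ge1/(2n)$ then $\Lambda(p)\ge p/(4n)$, and $\chi\equiv p$ works.

Otherwise let $\chi$ be a function of $q_{(m)}$ attaining $\Lambda(p/2)$. The matrix $(2/p)\mathbb E[\chi qq^\top]$ is invariant under permutations of the states. Its eigenvalue on $\mathbf 1$ is $1/n$. Its eigenvalue on $\mathbf 1^\perp$ is $(2/p)\mathbb E[\chi\|q-\mathbf 1/n\|^2]/(n-1)$. This is at least $1/(4n^3)$, because $q_{(m)}\le1/(2n)$ wherever $\chi>0$.

### A.2 Proofs of Lemmas 4.1 and 4.2

The design matrices form a bounded convex set. Let $M_*$ maximise $\log\det$ over its closure. Differentiating gives $\operatorname{tr}(M_*^{-1}M)\le d$ for every design matrix $M$. Apply this to the design that maximises $\phi^\top M_*^{-1}\phi$ at each context. This gives $\mathbb E[\mathbb 1_Q\max_\phi\phi^\top M_*^{-1}\phi]\le d$. Any design with $M\succeq M_*/2$ now proves Lemma 4.1.

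We use the following *median argument*. Let $\hat F$ be a random linear form on $\mathbb R^j$, with $j\le nm$, that estimates a linear form $F$. Suppose $\mathbb E(\hat F(z)-F(z))^2\le V(z)$ for a known positive definite quadratic form $V$. Take $O(\log T)$ independent copies, compute their median on each vector of a $V$-orthonormal basis, and extend linearly. By the inequalities of Chebyshev and Hoeffding, with high probability each median has error at most 2. The error is then at most $2\sqrt{jV(z)}$ for all $z$. A union bound covers $T^{O(1)}$ forms at once.

For Lemma 4.2, let $\bar G$ be an average of $L$ copies of $G$ and estimate $\phi\cdot\theta$ by $\phi^\top M^{-1}\bar G$. The variance is at most $\sigma^2\phi^\top M^{-1}\phi/L$. The squared bias is

$$(\lambda\phi^\top M^{-1}\theta)^2\le\lambda\|\theta\|^2\phi^\top M^{-1}\phi\le\phi^\top M^{-1}\phi/T.$$

Apply the median argument on each coordinate subspace. We may take $W(q)^2=C\sigma^2\max_\phi\phi^\top M^{-1}\phi/L$. Lemma 4.1 and the Cauchy–Schwarz inequality finish the proof. □

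### A.3 Proof of Proposition 4.3

Let $\phi(q,A)\in\mathbb R^{nk}$ be the gradient of the CTR with respect to the weights, evaluated at $\hat w$. Take the design of Lemma 4.1 over the active sets. Put $\pi_a=\Pr(q\in Q,\ a\in A)$ under this design, so that $\sum_a\pi_a\le m$.

Probe each arm a further $N_a=\lceil\delta^{-2}(1+k\pi_a)\rceil$ times. This takes $O(\sqrt{kT})$ probes in all. The resulting averages $\tilde w_a$ are independent, bounded and unbiased, with covariance at most $CI/N_a$. Then follow the design for $L$ steps.

Fix a set $A_0$ and any $q_0\in\mathbb R^n$, extending $f$ and $\phi$ linearly in the context. Write

$$\phi_0=\phi(q_0,A_0),\qquad V_0=\phi_0^\top M^{-1}\phi_0,\qquad g(q,A)=\mathbb 1_Q(q)\,\phi_0^\top M^{-1}\phi(q,A).$$

Under the design $\mathbb Eg^2\le V_0$. Our estimate, which is linear in $q_0$, is

$$\hat f=f_{\tilde w}(q_0,A_0)+\frac1L\sum_tg(q_t,A_t)\big[Y_t-f_{\tilde w}(q_t,A_t)\big].$$

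Given $\tilde w$, its variance is at most $CV_0/L$. Its conditional bias is $H(\tilde w)$, where

$$H(w')=(f_{w'}-f_w)(q_0,A_0)-\mathbb E\big[g\cdot(f_{w'}-f_w)\big].$$

The function $H$ is affine in each $w'_a$ and $H(w)=0$, so $\mathbb EH(\tilde w)=0$. The Efron–Stein inequality gives

$$\mathbb EH(\tilde w)^2\le\sum_a\frac C{N_a}\,\mathbb E\|\nabla_aH(\tilde w)\|^2.\tag{5}$$

At the pilot, $\nabla H(\hat w)=\phi_0-(M-\lambda I)M^{-1}\phi_0=\lambda M^{-1}\phi_0$. This has squared norm at most $\lambda V_0$.

The gradient $\nabla_af_{w'}(q,A)$ vanishes unless $a\in A$. It depends only on the weights of arms in $A$, and is Lipschitz in them on bounded sets. Also $\mathbb E\|\tilde w_b-\hat w_b\|^2\le C\delta^2$ for every $b$. The inequalities of Minkowski and Cauchy–Schwarz therefore give

$$\mathbb E\|\nabla_aH(\tilde w)-\nabla_aH(\hat w)\|^2\le C\delta^2\Big(\|q_0\|^2\mathbb 1\{a\in A_0\}+\pi_a\,\mathbb E\big[g^2\mathbb 1\{a\in A\}\big]\Big).$$

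Substitute this in (5), using $1/N_a\le\delta^2$ and $\pi_a/N_a\le\delta^2/k$. We obtain

$$\mathbb EH(\tilde w)^2\le C\big(\lambda V_0+\delta^4\|q_0\|^2+\delta^4V_0/k\big).$$

Since $\delta^4=k/T$, the mean squared error of $\hat f$ is at most $C(V_0/L+k\|q_0\|^2/T)$. This is a positive definite quadratic form in $q_0$. Repeat the probes and the $L$ steps, and apply the median argument for each $A_0$. Lemma 4.1 gives $\mathbb E[\mathbb 1_QW^2]\le Ck/L$. □

### A.4 Proof of Lemma 4.4

Use the rescaled contexts $(\omega,y)$ and $(\omega',y)$, and note that $2/3\le\omega'/\omega\le3/2$. Put $e=4\epsilon(1+\max\{\omega,\omega'\})$. After rescaling, $e$ bounds both the suboptimality of the active sets and the gaps in (2). Write

$$X=r_x(A),\qquad Z=\sum_{z\ne x}y_zr_z(A),$$

and define $X',Z'$ likewise for $A'$.

Let $a\in A$ and $a'\in A'$ be the contenders used to define the types. Consider

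$$A_1=(A\setminus\{a\})\cup\{a'\},\qquad A_2=(A'\setminus\{a'\})\cup\{a\}.$$

Each has at most $m$ arms, so neither beats an optimal set. We bound their values state by state.

- Each contains a contender of $A'$ in state $x$. So $\omega r_x(A_i)\ge\omega X'-3e/2$ for $i=1,2$.
- If $z\in P$ then $a$ and $a'$ are contenders in state $z$. So $y_z[r_z(A_1)+r_z(A_2)]\ge y_z[r_z(A)+r_z(A')]-2e$.
- In any other state neither removed arm is a contender. So $r_z(A_1)\ge r_z(A)$ and $r_z(A_2)\ge r_z(A')$.

Sum these bounds and use the near-optimality of $A$ at $q$. This gives

$$2\omega X'+Z+Z'-(2n+1)e\le2(\omega X+Z+e).$$

The near-optimality of $A'$ at $q'$ gives $Z-Z'\le\omega'(X'-X)+e$. Together these imply

$$(2\omega-\omega')(X'-X)\le(2n+4)e.$$

By symmetry $(2\omega'-\omega)(X-X')\le(2n+4)e$. Both coefficients are at least $|\omega-\omega'|$, so $|\omega-\omega'|\,|X-X'|\le(2n+4)e$. Hence

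$$(\omega'X'+Z')-(\omega'X+Z)\le(\omega X'+Z')-(\omega X+Z)+(2n+4)e\le(2n+5)e.$$

So $A$ is within $(2n+6)e$ of the optimum at $(\omega',y)$. Undoing the rescaling divides by $1+\omega'$, and $e/(1+\omega')\le6\epsilon$. □

### A.5 Proof of Proposition 4.5

(a) The case $\ell=1$ is trivial. Otherwise fix a type, and use as coordinates $\log\omega$ and the $n-2$ log-ratios of $y$. The change from the coordinates of Definition 3.2 is a unimodular linear map followed by a shear. So the density is still bounded by some constant $B_0$.

Let $b$ be the integral of this density along a cell with spread at most $\ell$. By Chebyshev's inequality, three quarters of the cell's conditional mass lies in an interval of length $4\ell$. Hence $3b/4\le4\ell B_0$. The log-ratios of $y$ range over a box of side $O(\log T)$. Integrate over this box and sum over the types.

(b) Let $q$ lie in a cell for state $x$ with spread greater than $\ell$. Let $q'$ be drawn from the conditional law on the cell, and let $\bar\omega$ and $\varsigma^2$ be the mean and variance of its odds $\omega'$. Define

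$$g_q(q')=q_x\,(\omega'-\bar\omega)(1+\omega')/\varsigma^2.$$

We have $(1+\omega')q'=(\omega',y)$, with $y$ constant on the cell. Also $q_x(1+\omega')\le3\omega/2$, and $\varsigma\ge2\omega\ell/3$ because all odds in the cell are at least $2\omega/3$. Therefore, for every $r\in\mathbb R^n$,

$$\mathbb E\big[g_q(q')\,q'\cdot r\big]=q_xr_x,\qquad\mathbb E\,g_q(q')^2\le6/\ell^2.\tag{6}$$

We apply Lemma 4.2 with $\theta=w$. Write $\mathbf e_{a,x}$ for the coordinate vectors of $\mathbb R^{nk}$. A context $q\in Q$ has two kinds of label.

- For each contender $a$ in each tie $(q,A,x)$ there is a *contender label* with $\phi=q_x\mathbf e_{a,x}$. It *involves* that tie.
- For each active $A$ there is a *set label* with $\phi=\sum_xq_x\mathbf e_{a(x),x}$. The sum is over states with a single contender $a(x)$. This label involves all the ties of $(q,A)$.

By validity, a set label satisfies

$$\phi\cdot w=f_w(q,A)-\sum_{x\text{ tied}}q_xr_x(A).\tag{7}$$

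Take the design of Lemma 4.1. At each step choose uniformly among $J=O(\log T)$ options, namely a *direct* option and one option for each type.

Under the direct option, if $q_t\in Q$, draw a label for $q_t$. If it is a set label, display its set and put $G=J\phi Y$.

Under option $\tau$, if $q_t\in Q_\tau$, draw an artificial context $q$ independently from the conditional law on the cell of $q_t$. If $q\in Q$, draw a label for $q$. If the label involves a tie $(q,A,x)$ of type $\tau$, display $A$ to the real user. By Lemma 4.4 this set is $C\epsilon(q_t)$-optimal. For a set label put $G=-J\phi\,g_q(q_t)Y$. For a contender label place $a$ first and put $G=J\phi\,g_q(q_t)Y^1$.

In all other cases put $G=0$.

Under option $\tau$ the pair $(q,q_t)$ is exchangeable. So $q$ has the law $\mathcal D$ restricted to $Q_\tau$, and given $q$ the real context has the law of the cell. Summing over the options, (6) and (7) give $\mathbb EG=\mathbb E[\mathbb 1_Q\phi\phi^\top]w$. Each label contributes under at most $n+1$ options, so (6) also gives $\mathbb E[GG^\top]\preceq CJ\ell^{-2}M$.

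Lemma 4.2 now applies with $d=nk$ and $\sigma=\tilde O(1/\ell)$, and $\mathcal D(Q)=\tilde O(\ell)$ by (a). Estimate a CTR by adding, to the estimate for its set label, the largest contender estimate in each tied state. This multiplies the error bound by at most $n+1$. □

## B Proofs of the Upper Bounds

**Proof of Lemma 5.1.** There are $\tilde O(1)$ calls, so failures of the high probability events contribute at most 1 to the regret. Otherwise every record stays valid. Indeed, with errors at most $\epsilon'=2^{-s-1}$, the elimination rule keeps a true maximiser and keeps only candidates within $4\epsilon'$ of it.

Within a pass of the outer loop the levels are processed in increasing order. A context that ends the pass at a non-final level $s$ was therefore left there by the call for level $s$. So after the pass with parameter $L$,

$$\mathbb E\,\epsilon(q)\le1/T+\lceil\log_2T\rceil B/\sqrt L.$$

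The next pass has $\tilde O(L)$ steps other than probes, and each has expected regret at most $C\,\mathbb E\,\epsilon(q)$. The first pass has $\tilde O(1)$ such steps. Summing over $L=1,2,4,\dots\le2T$ proves the lemma. □

**Upper bound in Theorem 3.3.** Obtain the pilot (3) once, then run Algorithm 1 with Proposition 4.3. By Markov's inequality, a call leaves probability at most $2^{s+1}\mathbb E[\mathbb 1_QW]$ at level $s$. So $B=\tilde O(\sqrt k)$. There are $\tilde O(\sqrt{kT})$ probes in all, each with regret at most 1. □

**Proof of Theorem 3.4.** The set-by-set method has $B=\tilde O(\sqrt{k^m})$. This proves the first bound in (a).

Next we analyse the pilot step. We may assume $p\ge T^{-3}$, since otherwise the claimed bounds exceed $T$. At each step the vector

$$k\,\mathbb 1\{a\text{ is probed}\}\,\mathbb E[\chi qq^\top]^{-1}q_tY^1$$

is unbiased for $w_a$ and has second moment at most $Ck/p$. The median argument gives (4), and the rebuilt records are valid.

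After the first pass, a probe has regret at most $nq_{(m)}+2\delta_{L/2}$. By regularity, the probes of one pass cost $\tilde O(L\Lambda(p)+Lp\,\delta_{L/2})$. All probes together therefore cost

$$\tilde O\big(T\Lambda(p)+\sqrt{kT}\big).\tag{8}$$

After the pilot step, every context at a non-final level has $\epsilon(q)\le2\delta_L$. So $B=\tilde O(\sqrt{k/p})$ even if the estimator promotes no context. With (8), this proves the second bound in (a).

For (b), fix a threshold $\ell_0$. In each call, apply Proposition 4.5(b) for $\ell=\ell_0,2\ell_0,4\ell_0,\dots$ up to 1, and then update the records. Contexts with $\ell(q)>\ell_0$ contribute $\tilde O(\sqrt{k/\ell_0})$ to $B$. The contexts set aside in Section 4.3 contribute $O(1)$. We treat those with $\ell(q)\le\ell_0$ in one of two ways.

If $\mathcal D$ is regular, use the pilot step and leave these contexts unpromoted in the call. They have probability $\tilde O(\ell_0)$ and accuracy at most $2\delta_L$, so they contribute $\tilde O(\ell_0\sqrt{k/p})$ to $B$. Taking $\ell_0=p^{1/3}$ gives $B=\tilde O(p^{-1/6}\sqrt k)$. Adding (8) and minimising over $p$ gives $\tilde O(\Psi_{1/6})$.

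For the remaining bound, omit the pilot step and flag these contexts permanently. Flagged contexts need no contenders, take no further part in the cells, and are handled by the set-by-set method. There are $\tilde O(1)$ calls, so their total probability is $\tilde O(\ell_0)$. They contribute $\tilde O(\sqrt{\ell_0k^m})$ to $B$. Taking $\ell_0=k^{-(m-1)/2}$ gives $B=\tilde O(k^{(m+1)/4})$. □

## C Proofs of the Lower Bounds

### C.1 A Testing Lemma and PCM

Fix a policy, a null instance and a finite family of alternatives. Let $\overline{\mathrm{KL}}$ be the average over alternatives of $\mathrm{KL}(P_0\|P_j)$, where $P_0$ and $P_j$ are the laws of the history under the null and under alternative $j$.

**Lemma C.1.** *Let $I$ be a set of contexts with probability $\mu$. Suppose that under alternative $j$ every set outside a family $\mathcal G_j$ has regret at least $g$ on $I$. Suppose each set lies in at most a quarter of these families, and $\overline{\mathrm{KL}}\le1/8$. Then the regret under some alternative is at least $g\mu T/2$.*

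*Proof.* Put

$$Z_j=\frac1{\mu T}\sum_t\Pr(q_t\in I,\ A_t\in\mathcal G_j\mid\text{history before }t).$$

This function of the history lies in $[0,1]$, and its average over $j$ is at most $1/4$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. So $\mathbb E_jZ_j\le1/2$ for some $j$. □

We bound $\overline{\mathrm{KL}}$ by the chain rule. Suppose an alternative changes the CTR of each initial segment of the displayed set by at most $D$, and gives each outcome probability at least $b$. Then (1) and the chi-squared bound show that

$$\text{the divergence for that step is at most }CD^2/b.\tag{9}$$

**Lower bounds in Theorem 3.3.** Let all null weights be $1/2$. The alternatives below keep weights in $[1/4,3/4]$, so $b\ge c$ under PCM.

First let alternative $a$ raise every weight of arm $a$ by $\Delta$. Sets without $a$ have regret at least $c\Delta$, and $\overline{\mathrm{KL}}\le CT\Delta^2/k$. Lemma C.1 with $\Delta=c\sqrt{k/T}$ gives $R\ge c\sqrt{kT}$.

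If $\mathcal D$ is not spanning, choose a unit vector $u$ with $q\cdot u=0$ almost surely. Alternative $(a,a')$ adds $\sqrt\Delta\,u$ to $w_a$ and subtracts it from $w_{a'}$. The CTR of a set of size $i$ rises by $2^{2-i}\Delta\sum_xq_xu_x^2$ if it contains both arms, and is otherwise unchanged. Hence $\overline{\mathrm{KL}}\le CT\Delta^2/k^2$.

Since every $\mathbb Eq_x$ is positive, the set $I=\{q:\sum_xq_xu_x^2\ge c\}$ has positive probability for small $c$. Lemma C.1 with $\Delta=c\min\{1,k/\sqrt T\}$ completes the proof. □

### C.2 Proof of Lemma 6.1

A wasteful set $A$ has at least two arms that are not fillers. If all these arms have rows as their triples then two share a row, because $A$ is not standard. Otherwise (P2) applies. In either case $A$ contains an arm $a$ whose triple is a row, and another arm scoring at least $h$ at some state $z$ of that row.

Let $N$ be the set of states in which $a$ is strictly the best arm of $A$, and put $\tilde q(N)=\sum_{x\in N}\tilde q_x$. Then $N\subseteq\{1,\dots,8\}\setminus\{z\}$. By (P3), some rival exceeds $a$ by at least one throughout $N$. Replacing $a$ by this rival gains at least $\rho\,\tilde q(N)$.

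Also, $A$ has at most $m-1$ specialists, so it lacks the specialist for one of the $m$ likeliest states. Replacing $a$ by that specialist gains at least $\rho\,(q_{(m)}-h\,\tilde q(N))$. The larger of the two gains is at least $\rho\,q_{(m)}/(h+1)$. □

### C.3 Proof of Theorem 3.5

*Choice of the slab.* Let $U=\{q:|\tilde q_x-1|\le0.01\text{ for all }x\}$, which has positive probability. Define

$$I=\{q\in U:|\tilde q\cdot u|\le\ell/4\},\qquad I^+=\{q:|\tilde q\cdot u|<2\ell(\tilde q_1+\tilde q_2)\},\qquad\mu=\mathcal D(I).$$

Let $\mathcal D^*=\mathcal D$ in part (a). In part (b) let $\mathcal D^*$ be the finite measure with density $1/q_{\min}$ relative to $\mathcal D$. We choose $\xi$ so that

$$\mu\ge c\big(\ell+\mathcal D^*(I^+)\big).\tag{10}$$

If $q^0$ is an atom, take $\xi=1$. Then $\mu\ge c$ and (10) follows.

Otherwise draw $\xi$ uniformly from $[1/2,2]$. Each $q\in U$ lies in $I$ with probability at least $c\ell$. Every $q$ lies in $I^+$ with probability at most $C\ell$. To see this we may assume $\ell\le1/4$, in which case $q\in I^+$ forces $\tilde q_1<5\tilde q_2$ and hence $|\tilde q_1/\tilde q_2-\xi|<12\ell$. So (10) holds on average over $\xi$, and therefore for some $\xi$.

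*The gap.* Consider alternative $(i,j)$ and a context in $I$. A set that lacks a filler, or whose triples do not cover $3,\dots,8$, scores at most 2 in a state where a standard set scores $h$. In each other state it exceeds a null standard set by at most 4. As $h=10n$, its CTR is below that of a null standard set.

By (P1), each remaining set is either standard or consists of the fillers, one of $d^\pm$, and $d^0$ or its copy. These sets differ only in states 1 and 2, whose contribution to $\sum_x\tilde q_x\max_av_{a,x}$ is

- at most $3(\tilde q_1+\tilde q_2)+\ell/4$ for the sets containing $d^\pm$;
- at most $(3+\ell)(\tilde q_1+\tilde q_2)+\Delta/4$ for a standard set that omits $a_i$ or $b_j$;
- exactly $(3+\ell)(\tilde q_1+\tilde q_2)+\xi\Delta\tilde q_2$ for the standard set containing both.

The last set beats every other by at least $\rho\Delta/5$. Take

$$\Delta=c_1\sqrt{K/(T\mu\ell^2)}$$

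for a small constant $c_1$. If $\Delta\le1/10$ and $\overline{\mathrm{KL}}\le1/8$, then Lemma C.1 gives regret at least

$$c\sqrt{kT\mu}\,/\,\ell.\tag{11}$$

*The information.* Fix a context and a displayed set. Let $\mathrm{reg}$ be the regret of this set under the null, and let $\overline{D^2}$ be the average of $D^2$ in (9) over the $K^2$ alternatives.

A set containing no $a_i$ or $b_j$ has $\overline{D^2}=0$. A wasteful set has $\overline{D^2}\le C\Delta^2/K$.

Suppose the set is standard. If it contains exactly one altered arm, the score vector of each initial segment changes by $0$ or $\pm\Delta u$. If it contains both, then $D\le C\Delta(\tilde q_1+\tilde q_2)$. Since $1/K\le\ell^2$,

$$\overline{D^2}\le\frac{C\Delta^2}K\big[(\tilde q\cdot u)^2+\ell^2(\tilde q_1+\tilde q_2)^2\big].$$

Outside $I^+$, comparison with the sets containing $d^\pm$ gives

$$\mathrm{reg}\ge\rho\big(|\tilde q\cdot u|-\ell(\tilde q_1+\tilde q_2)\big)\ge\rho|\tilde q\cdot u|/2.$$

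As $\tilde q$ is bounded, every standard set therefore satisfies

$$\overline{D^2}\le\frac{C\Delta^2}K\big[\ell^2\mathbb 1_{I^+}(q)+\mathrm{reg}\big].\tag{12}$$

*Part (a).* When $\nu>0$ every outcome has probability at least $c$. Under the null, let $R_0$ be the regret and $N_0$ the expected number of wasteful displays. By (9), (10) and (12),

$$\overline{\mathrm{KL}}\le\frac{C\Delta^2}K\big(T\mu\ell^2+R_0+N_0\big).$$

Let $\chi(q)$ be the probability of a wasteful display given $q_t=q$, averaged over $t$. Then $\mathbb E\chi=N_0/T$. Lemma 6.1 and the definition of $\Lambda$ give $R_0\ge c_2T\Lambda(N_0/T)$.

Let $p\in[k/T,1]$. Put $\ell=p^{1/2}$ if $q^0$ is an atom and $\ell=p^{1/3}$ otherwise, and suppose $\ell\ge K^{-1/2}$. In both cases $\mu\ell^2\ge cp$ and $\sqrt\mu/\ell\ge cp^{-\gamma}$. In particular $\Delta\le1/10$ for small $c_1$.

If $R_0<c_2T\Lambda(p)$, then $N_0\le pT$ and $R_0\le c_2pT$. In that case $\overline{\mathrm{KL}}\le Cc_1^2\le1/8$ and (11) applies. Hence

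$$R\ge c\min\big\{T\Lambda(p),\ p^{-\gamma}\sqrt{kT}\big\}.\tag{13}$$

Let $p_*$ be the largest $p\le1$ with $T\Lambda(p)\le p^{-\gamma}\sqrt{kT}$. Since $\Lambda(p)\le p$, we have $p_*\ge k/T$. If $p_*<1$ the two sides are equal at $p_*$. If $p_*=1$ they are comparable, because $\Lambda(1)>0$ and $T\ge k$. So both are at least $c\Psi_\gamma$.

Apply (13) with the larger of $p_*$ and the value of $p$ for which $\ell=K^{-1/2}$. At the latter value $p^{-\gamma}=K^{\kappa-1/2}$. This proves (a).

*Part (b).* Now $\nu=0$ and $m=2$. A click on the first arm and no click each have probability at least $1/4$. A click on the second arm has probability

$$\rho\sum_x\tilde q_x\,(v_{\text{second},x}-v_{\text{first},x})_+.$$

For a set containing some $a_i$ or $b_j$, this is at least $cq_{\min}$ if the two triples differ. If they coincide it is at least $cq_{\min}/K$, by the last column of Table 2. These bounds use only states $3,\dots,8$, so they hold under every alternative.

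Take $\ell=K^{-1/2}$, and split the steps according to whether $q_{\min}<\zeta$. By (9), (10), (12) and Lemma 6.1,

$$\overline{\mathrm{KL}}\le\frac{C\Delta^2}K\Big(T\mu\ell^2+K\zeta^{-2}R_0+KT\,\mathcal D^*(q_{\min}<\zeta)\Big).$$

Choose $\zeta>0$, depending on $k$ but not on $T$, so that the last term in the bracket is at most $T\mu\ell^2$.

If $R_0\ge T\mu\ell^2\zeta^2/K$, the regret exceeds $k^\kappa\sqrt T$ once $T$ is large. Otherwise $\overline{\mathrm{KL}}\le Cc_1^2\le1/8$, and $\Delta\le1/10$ once $T$ is large. Then (11) gives regret at least $ck^\kappa\sqrt T$. □

## References

Auer, P. (2002), 'Using confidence bounds for exploitation-exploration trade-offs', *Journal of Machine Learning Research* **3**, 397–422.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A. & Szepesvári, C. (2014), 'Partial monitoring: classification, regret bounds, and algorithms', *Mathematics of Operations Research* **39**(4).

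Bastani, H., Bayati, M. & Khosravi, K. (2021), 'Mostly exploration-free algorithms for contextual bandits', *Management Science* **67**(3).

Camilleri, R., Jamieson, K. & Katz-Samuels, J. (2021), High-dimensional experimental design and kernel bandits, *in* 'International Conference on Machine Learning'.

Chen, S. & Moitra, A. (2019), Beyond the low-degree algorithm: mixtures of subcubes and their applications, *in* 'ACM Symposium on Theory of Computing'.

Chu, W., Li, L., Reyzin, L. & Schapire, R. (2011), Contextual bandits with linear payoff functions, *in* 'Artificial Intelligence and Statistics'.

Edwards, J. A. & Leslie, D. S. (2018), *Diversity as a Response to User Preference Uncertainty*, World Scientific, chapter 4, pp. 55–68.

Edwards, J. A. & Leslie, D. S. (2020), 'Selecting multiple web adverts: a contextual multi-armed bandit with state uncertainty', *Journal of the Operational Research Society* **71**(1).

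Foster, D. P. & Rakhlin, A. (2021), 'On submodular contextual bandits', arXiv:2112.02165.

Jun, K.-S., Willett, R., Wright, S. & Nowak, R. (2019), Bilinear bandits with low-rank structure, *in* 'International Conference on Machine Learning'.

Kiefer, J. & Wolfowitz, J. (1960), 'The equivalence of two extremum problems', *Canadian Journal of Mathematics* **12**, 363–366.

Kveton, B., Szepesvári, C., Wen, Z. & Ashkan, A. (2015), Cascading bandits: learning to rank in the cascade model, *in* 'International Conference on Machine Learning'.

Kwon, J., Efroni, Y., Caramanis, C. & Mannor, S. (2023), Reward-mixing MDPs with few latent contexts are learnable, *in* 'International Conference on Machine Learning'.

Lattimore, T. (2022), Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret, *in* 'Conference on Learning Theory'.

Lattimore, T., Szepesvári, C. & Weisz, G. (2020), Learning with good feature representations in bandits and in RL with a generative model, *in* 'International Conference on Machine Learning'.

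Li, Z. & Stoltz, G. (2026), 'A direct approach for handling contextual bandits with latent state dynamics', arXiv:2604.08149.

Pasteris, S., Rumi, A., Vitale, F. & Cesa-Bianchi, N. (2024), Sum-max submodular bandits, *in* 'Artificial Intelligence and Statistics'.

Radlinski, F., Kleinberg, R. & Joachims, T. (2008), Learning diverse rankings with multi-armed bandits, *in* 'International Conference on Machine Learning', pp. 784–791.

Robins, J. M., Rotnitzky, A. & Zhao, L. P. (1994), 'Estimation of regression coefficients when some regressors are not always observed', *Journal of the American Statistical Association* **89**, 846–866.

Ruan, Y., Yang, J. & Zhou, Y. (2021), Linear bandits with limited adaptivity and learning distributional optimal design, *in* 'ACM Symposium on Theory of Computing'.

Tajdini, A., Jain, L. & Jamieson, K. (2024), Nearly minimax optimal submodular maximization with bandit feedback, *in* 'Advances in Neural Information Processing Systems'.

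Vial, D., Sanghavi, S., Shakkottai, S. & Srikant, R. (2022), Minimax regret for cascading bandits, *in* 'Advances in Neural Information Processing Systems'.
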